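\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[lem]{Remark}

\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\MAP}{\mathrm{MAP}}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The critical window for exact alignment of graph databases with Gaussian weights: a Landau limit law}
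\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two complete graphs on $n$ vertices carry standard Gaussian edge weights, which have correlation $\rho$ along a hidden permutation $\pi^*$. Exact recovery of $\pi^*$ is known to be possible if $n\rho^2\geq(4+\eps)\log n$, and impossible if $n\rho^2\leq 4\log n-\log\log n-\omega(1)$. We close this gap and compute the limiting probability of success across the transition. If
\[
n\rho^2=4\log n-\frac{16\pi^2\log n}{\big(\log n+\alpha\sqrt{\log n}+2-4\gamma\big)^2}+\frac{64\pi^2x}{\log^2 n},
\]
where $\alpha=-4\zeta(1/2)/\sqrt{\pi}$ and $\gamma$ is Euler's constant, then the optimal probability of exact recovery converges to $\dP(\cL\leq x)$, where $\cL$ has Landau's $1$-stable law. The transition thus takes place strictly below $4\log n$, in a window of width $(\log n)^{-2}$, and it is not caused by transpositions. The same result holds for Gaussian planted matching.

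The proofs combine a Gaussian comparison between the quadratic and linear assignment problems, an exact decoupling identity for the dual constraints, and explicit sub- and supersolutions of the decoupled system.
\end{abstract}

\section*{Introduction}

\paragraph*{Aligning weighted graphs}
Two databases record noisy measurements of the pairwise interactions in one population, and the labels of the second database have been erased. \emph{How much correlation is needed to restore every label?} This is a basic question in de-anonymization. For Gaussian weights the answer is known to first order. In this paper we determine the best achievable probability of success up to an additive $o(1)$, for every value of the correlation.

\paragraph*{The Gaussian Wigner model}
We use the model of \cite{Ding18}. A permutation $\pi^*$ is drawn uniformly from the symmetric group $\cS_n$. Given $\pi^*$, the pairs $(A_{i,j},B_{\pi^*(i),\pi^*(j)})_{i<j}$ of entries of the symmetric matrices $A,B$ are independent centered Gaussian vectors, with unit variances and correlation $\rho\in[0,1]$. Let
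\[
p_n(\rho):=\sup_{\hat\pi}\dP\big(\hat\pi(A,B)=\pi^*\big).
\]
The supremum is attained by the maximum a posteriori estimator, which solves the quadratic assignment problem
\begin{equation}\label{eq:QAP}
\hat\pi_{\MAP}=\argmax_{\sigma\in\cS_n}\sum_{i<j}A_{i,j}B_{\sigma(i),\sigma(j)}.
\end{equation}

\paragraph*{Known bounds for graph-shaped databases}
Ganassali \cite{Gan22} proved that, for fixed $\eps>0$,
\begin{equation}\label{eq:known}
p_n(\rho)\to1\ \text{ if } n\rho^2\geq(4+\eps)\log n,\qquad
p_n(\rho)\to0\ \text{ if } n\rho^2\leq4\log n-\log\log n-\omega(1).
\end{equation}
The converse there comes from transpositions that improve on $\pi^*$. Independently, Wu, Xu and Yu \cite{WXY22} obtained the same achievability bound, and showed that even partial recovery fails if $n\rho^2\leq(4-\eps)\log n$. First-order thresholds have since been found for several graphs \cite{VM25} and for graphs with vertex attributes \cite{AYG26,HTY26}. To our knowledge, \eqref{eq:known} is still the most precise statement in the literature on exact recovery for two graphs. The bounds of \cite{AYG26}, for instance, leave the same gap.

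\paragraph*{Planted matchings}
The linear counterpart of \eqref{eq:QAP} is \emph{Gaussian planted matching}. One observes an $n\times n$ matrix $W$ whose entries, given $\pi^*$, are independent with $W_{i,j}\sim\cN(\mu\one_{j=\pi^*(i)},1)$. We write $q_n(\mu)$ for the optimal probability of exact recovery in this model. Dai, Cullina and Kiyavash \cite{DCK23} showed that $q_n(\mu)\to1$ if $\mu^2\geq4\log n+\omega(1)$, and that $q_n(\mu)\to0$ if $\mu^2\leq4\log n-\omega(\log\log n)$. They pointed out that long cycles take over near $\mu^2=4\log n$, and asked about the finer structure of the transition. Long augmenting cycles also govern the planted matching models of \cite{DWXY23}.

\paragraph*{Light cycles and traveling fronts}
Our analysis is guided by the theory of fronts with a cutoff, due to Brunet and Derrida \cite{BD97}. In that theory, a sine-shaped profile on a strip of logarithmic width shifts the speed of the front, and rare particles near the tip create $1$-stable fluctuations \cite{BD04,BBS13,CQR13}. A shift of this kind was proved by Ding, Sun and Wilson \cite{DSW15} for the minimum mean-weight cycle in a complete graph with exponential weights, following \cite{MW13}. Their moment method gives the order of the fluctuations but no limit law, and we take a different route.

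\subsection*{Main results}
Throughout the paper $L:=\log n$, $\gamma$ is Euler's constant, $\zeta$ is the Riemann zeta function, and an undecorated $\pi$ is the number $3.14\ldots$ Set
\[
\beta:=-\frac{\zeta(1/2)}{\sqrt{2\pi}}\approx0.5826,\qquad \alpha:=4\sqrt2\,\beta,\qquad
t_n:=4L-\frac{16\pi^2L}{\big(L+\alpha\sqrt L+2-4\gamma\big)^2},
\]
so that
\[
t_n=4L-\frac{16\pi^2}{L}+\frac{32\pi^2\alpha}{L^{3/2}}+\frac{16\pi^2(4-8\gamma-3\alpha^2)}{L^2}+O(L^{-5/2}).
\]
Let $\cL$ be a \emph{Landau variable}, that is, $\dE[e^{iu\cL}]=\exp(-\frac\pi2|u|-iu\log|u|)$. Its law is $1$-stable, continuous, and has support $\dR$.

\begin{theorem}[Achievability part]\label{thm:ach}
Fix $x\in\dR$. If $n\rho^2\geq t_n+64\pi^2x/L^2$ for all large $n$, then
\[
\liminf_{n\to\infty}\dP(\hat\pi_{\MAP}=\pi^*)\geq\dP(\cL\leq x).
\]
\end{theorem}

\begin{theorem}[Converse part]\label{thm:conv}
Fix $x\in\dR$. If $n\rho^2\leq t_n+64\pi^2x/L^2$ for all large $n$, then every estimator $\hat\pi$ satisfies
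\[
\limsup_{n\to\infty}\dP(\hat\pi=\pi^*)\leq\dP(\cL\leq x).
\]
\end{theorem}

\begin{cor}\label{cor:main}
As $n\to\infty$,
\[
\sup_{\rho\in[0,1]}\left|p_n(\rho)-\dP\left(\cL\leq\frac{L^2}{64\pi^2}\,(n\rho^2-t_n)\right)\right|\longrightarrow0.
\]
In particular, $p_n(\rho)\to1$ if and only if $L^2(n\rho^2-t_n)\to+\infty$, and $p_n(\rho)\to0$ if and only if $L^2(n\rho^2-t_n)\to-\infty$. The same statements hold for $q_n(\mu)$, $\mu\geq0$, with $\mu^2$ in place of $n\rho^2$.
\end{cor}

Both bounds in \eqref{eq:known} are thereby improved. For example, exact recovery succeeds with high probability at $n\rho^2=4\log n$, and even at $4\log n-15\pi^2/\log n$. It fails with high probability at $4\log n-17\pi^2/\log n$.

\paragraph*{Origin of the constants}
Here is an informal outline. The truth is optimal in a linear assignment problem exactly when a system of dual potentials exists. At the threshold, the potentials that matter fill a strip of width close to $L/2$, and they must reproduce themselves under a Gaussian step of variance close to $2L$. Confining a walk to this strip costs $4\pi^2/L$ per step, which gives the term $16\pi^2/L$. The walk overshoots the two ends of the strip, which gives $\alpha$. The lower end is deterministic, and is placed by the mean $\gamma$ of a Gumbel law. The upper end is placed by a few exceptional vertices, and it fluctuates like $\cL$.

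\subsection*{Paper organization}
Section \ref{sec:prelim} reduces graph alignment to planted matching by comparing covariance structures. Section \ref{sec:dual} decouples the dual constraints and studies a family of trial potentials. These potentials certify success in Section \ref{sec:ach} and failure in Section \ref{sec:conv}. Two technical lemmas are proved in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notations}
Asymptotic statements refer to $n\to\infty$, and inequalities are claimed for $n$ large enough. We abbreviate ``with probability $1-o(1)$'' as w.h.p. A quantity is \emph{negligible}, written $\negl$, if it is $O(L^{-k})$ for every fixed $k$. For functions, error bounds are uniform on the stated range.

\paragraph*{Permutations}
For $\sigma\in\cS_n$, let $\cD_\sigma:=\{i:\sigma(i)\neq i\}$ and $d_\sigma:=\sharp\cD_\sigma$. At most $n(n-1)\cdots(n-d+1)\leq n^d$ permutations have $d_\sigma=d$. The Hamming distance is $d(\sigma,\sigma'):=d_{\sigma\sigma'^{-1}}$, and it is at least $2$ when $\sigma\neq\sigma'$. Permutations act on edges by $\sigma(\{i,j\})=\{\sigma(i),\sigma(j)\}$. A set of $d$ vertices meets
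\[
N_d:=d\Big(n-\frac{d+1}2\Big)
\]
edges. The permutation $\sigma$ fixes all edges that avoid $\cD_\sigma$, and at most $d_\sigma/2$ others. The set of \emph{near} permutations is
\[
\cS_n^{\mathrm{near}}:=\{\sigma\in\cS_n:\ 2\leq d_\sigma\leq n^{3/5}\}.
\]

\paragraph*{Probability}
We write $\varphi_v$ for the density of $\cN(0,v^2)$, and $\dP_A$ for the conditional probability given $A$. We use two classical inequalities.

\emph{Hanson--Wright} \cite{HW71}. If $Z$ is a standard Gaussian vector, $M$ a matrix and $t>0$, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:HW}
|Z^TMZ-\Tr M|\leq C\big(\|M\|_F\sqrt t+\|M\|_{\mathrm{op}}\,t\big),
\end{equation}
where $C$ is universal.

\emph{Slepian} \cite{Sle62}. If $X,Y$ are centered Gaussian vectors with unit variances and $\dE[X_iX_j]\leq\dE[Y_iY_j]$ for all $i,j$, then $\dP(\forall i,\ X_i\leq u_i)\leq\dP(\forall i,\ Y_i\leq u_i)$ for all real numbers $u_i$.

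\subsection{MAP estimation, gain of a permutation}
By symmetry we may condition on $\pi^*=\id$. We view $A,B$ as vectors indexed by edges and write $B=\rho A+\sqrt{1-\rho^2}H$, where $H$ is an independent copy of $A$. With $A^\sigma_e:=A_{\sigma(e)}$, the \emph{gain} of $\sigma$ is
\[
\Delta(\sigma):=\langle A^\sigma-A,B\rangle=-\frac\rho2\|A^\sigma-A\|^2+\sqrt{1-\rho^2}\,\langle A^\sigma-A,H\rangle .
\]
This is the objective of \eqref{eq:QAP} at $\sigma^{-1}$ minus its value at $\id$. For $n\geq3$ ties have probability zero, so $p_n(\rho)=\dP(\forall\sigma,\ \Delta(\sigma)\leq0)$. For $\sigma\neq\id$ and $\rho<1$,
\begin{equation}\label{eq:X}
\Delta(\sigma)\leq0\iff X_\sigma:=\frac{\langle A^\sigma-A,H\rangle}{\|A^\sigma-A\|}\leq u_\sigma:=\frac{\rho\,\|A^\sigma-A\|}{2\sqrt{1-\rho^2}}.
\end{equation}

In the planted matching model, write $W=\mu I+Z$, and let $\Pi_\sigma$ be the matrix of $\sigma$. The gain is now $\Delta'(\sigma):=\sum_i(W_{i,\sigma(i)}-W_{i,i})$, and $q_n(\mu)=\dP(\forall\sigma,\ \Delta'(\sigma)\leq0)$. For $\sigma\neq\id$,
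\begin{equation}\label{eq:Xprime}
\Delta'(\sigma)\leq0\iff X'_\sigma:=\frac{\langle\Pi_\sigma-I,Z\rangle}{\|\Pi_\sigma-I\|_F}\leq\mu\sqrt{d_\sigma/2}.
\end{equation}
These formulas show that $p_n$ and $q_n$ are non-decreasing. Close to the threshold, only near permutations matter:

\begin{lem}[Distant permutations]\label{lem:far}
If $n\rho^2=4L+o(1)$, then w.h.p. $\Delta(\sigma)<0$ for all $\sigma$ with $d_\sigma>n^{3/5}$. The same holds for $\Delta'$ if $\mu^2=4L+o(1)$.
\end{lem}

The proof is a truncated first moment bound, given in Appendix \ref{app:far}.

\subsection{Comparison of covariance structures}
We start with a form of the covariance estimate of \cite{Gan22}.

\begin{lem}\label{lem:dist}
There is an event $\cA$ of probability $1-o(1)$, depending only on $A$, on which
\begin{equation}\label{eq:dist}
\|A^\sigma-A^{\sigma'}\|^2=2n\,d(\sigma,\sigma')\big(1+O(n^{-2/5})\big)
\end{equation}
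uniformly in $\sigma,\sigma'\in\cS_n^{\mathrm{near}}\cup\{\id\}$.
\end{lem}

\begin{proof}
If $d_\sigma=d\geq2$, then $\|A^\sigma-A\|^2$ is a quadratic form in $A$ of rank at most $dn$, operator norm at most $4$, and trace $2N_d+O(d)$. Apply \eqref{eq:HW} with $t=2dL$, and take a union bound. Outside an event of probability at most $2\sum_{d\geq2}n^{-d}$, every $\sigma$ satisfies
\[
\|A^\sigma-A\|^2=2nd_\sigma\big(1+O(d_\sigma/n+\sqrt{L/n})\big).
\]
To conclude, note that $\|A^\sigma-A^{\sigma'}\|=\|A^{\sigma\sigma'^{-1}}-A\|$ and $d(\sigma,\sigma')\leq2n^{3/5}$.
\end{proof}

Since $\|\Pi_\sigma-\Pi_{\sigma'}\|_F^2=2d(\sigma,\sigma')$, the two models have almost the same geometry near the identity. Slepian's inequality turns this into a comparison of success probabilities.

\begin{prop}\label{prop:compare}
Assume $n\rho^2=4L+o(1)$, and let $\mu_\pm:=\rho\sqrt n\,(1\pm n^{-1/25})$. Then
\[
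q_n(\mu_-)-o(1)\leq p_n(\rho)\leq q_n(\mu_+)+o(1).
\]
\end{prop}

\begin{proof}
By Lemma \ref{lem:far}, we may restrict \eqref{eq:X} and \eqref{eq:Xprime} to $\cS_n^{\mathrm{near}}$. Condition on $A$ and work on $\cA$. Both $X$ and $X'$ are centered Gaussian vectors with unit variances. Call their covariances $c_{\sigma,\sigma'}$ and $c'_{\sigma,\sigma'}$.

Take $\sigma\neq\sigma'$ with $d:=d_\sigma\geq d':=d_{\sigma'}$, and set
\[
d'':=d(\sigma,\sigma'),\qquad J:=d''-(\sqrt d-\sqrt{d'})^2.
\]
The triangle inequality gives $\sqrt d\,(\sqrt d-\sqrt{d'})\leq d-d'\leq d''$. It also gives $d\leq d'+d''\leq d'd''$. Hence
\begin{equation}\label{eq:J}
J\geq d''-d''\big(1-\sqrt{d'/d}\big)=d''\sqrt{d'/d}\geq1.
\end{equation}
Any two nonzero vectors $v,w$ satisfy
\[
1-\frac{\langle v,w\rangle}{\|v\|\|w\|}=\frac{\|v-w\|^2-(\|v\|-\|w\|)^2}{2\|v\|\|w\|}.
\]
This yields $1-c'_{\sigma,\sigma'}=J/(2\sqrt{dd'})$. Now take $v=(A^\sigma-A)/\sqrt{2n}$ and $w=(A^{\sigma'}-A)/\sqrt{2n}$. By \eqref{eq:dist}, the denominator is $2\sqrt{dd'}(1+O(n^{-2/5}))$, and the numerator is
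\[
d''\big(1+O(n^{-2/5})\big)-\big(\sqrt d-\sqrt{d'}+O(n^{-2/5}\sqrt d)\big)^2=J+O\big(n^{-2/5}d''+n^{-4/5}d\big).
\]
By \eqref{eq:J} and $d\leq n^{3/5}$, this equals $J(1+O(n^{-1/10}))$. So there is a deterministic $\delta_n=O(n^{-1/10})$ such that, entrywise,
\[
c\leq(1-\delta_n)c'+\delta_n\qquad\text{and}\qquad c'\leq(1-\delta_n)c+\delta_n.
\]

Let $Z_0$ be an independent standard Gaussian variable. By Slepian's inequality,
\begin{align*}
\dP_A(\forall\sigma,\ X_\sigma\leq u_\sigma)
&\leq\dP_A\big(\forall\sigma,\ \sqrt{1-\delta_n}\,X'_\sigma+\sqrt{\delta_n}\,Z_0\leq u_\sigma\big)\\
&\leq\dP_A\Big(\forall\sigma,\ X'_\sigma\leq\frac{u_\sigma+\sqrt{\delta_nL}}{\sqrt{1-\delta_n}}\Big)+\dP(Z_0<-\sqrt L).
\end{align*}
By \eqref{eq:dist}, $u_\sigma=\rho\sqrt{nd_\sigma/2}\,(1+O(n^{-2/5}))\geq\sqrt L$. The last threshold is therefore $\rho\sqrt{nd_\sigma/2}\,(1+O(n^{-1/20}))$, which is at most $\mu_+\sqrt{d_\sigma/2}$. This proves the upper bound.

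For the lower bound, exchange the roles of $X$ and $X'$, start from the thresholds $\mu_-\sqrt{d_\sigma/2}$, and use $(\mu_-\sqrt{d_\sigma/2}+\sqrt{\delta_nL})/\sqrt{1-\delta_n}\leq u_\sigma$.
\end{proof}

\section{Dual potentials and their fluctuations}\label{sec:dual}
From now on we fix $x\in\dR$ and study the planted matching model with
\begin{equation}\label{eq:window}
\mu^2=t_n+\frac{64\pi^2x+o(1)}{L^2}.
\end{equation}
We use the parameters
\[
s:=\mu/2,\qquad \eps:=L-s^2=O(1/L),\qquad \ell:=L-s^2/2=L/2+O(1/L),\qquad h:=L^{1/10}.
\]

\subsection{Decoupling the dual constraints}
Set $\xi_{i,j}:=sW_{i,j}-s^2$ for $i\neq j$, and $\eta_i:=s^2-sW_{i,i}$. All these variables are independent with law $\cN(-s^2,s^2)$, whose density is
\begin{equation}\label{eq:density}
t\longmapsto e^{-s^2/2}\,e^{-t}\varphi_s(t).
\end{equation}
Let $\bar F(t):=\dP(\xi_{1,2}>t)$ and $\Lambda(t):=-\log(1-\bar F(t))$. The function $\Lambda$ decreases continuously from $+\infty$ to $0$.

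We have $s\Delta'(\sigma)=\sum_{i\in\cD_\sigma}(\eta_i+\xi_{i,\sigma(i)})$. So the MAP estimator succeeds when the complete digraph with weights $\eta_i+\xi_{i,j}$ has no cycle of positive weight. This holds if and only if some $y\in\dR^n$ satisfies, for every $j$,
\begin{equation}\label{eq:typeI}
y_j\geq\max_{i\neq j}\,(y_i+\eta_i+\xi_{i,j}).
\end{equation}
In one direction, sum \eqref{eq:typeI} along a cycle. In the other, let $y_j$ be the largest weight of a path, possibly empty, that ends at $j$.

The next lemma replaces the $n(n-1)$ variables $\xi_{i,j}$ by $n$ variables, and the maximum by a sum. Let $E_1,\dots,E_n$ be independent exponential variables of mean $1$, independent of everything else, and define
\[
\cF:=\Big\{\exists y\in\dR^n,\ \forall j,\quad \sum_{i=1}^n\Lambda(y_j-y_i-\eta_i)\leq E_j\Big\}.
\]

\begin{lem}[Decoupling]\label{lem:decouple}
Under \eqref{eq:window}, $q_n(\mu)=\dP(\cF)+O(L^{-1/2})$.
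\end{lem}

\begin{proof}
Condition on $\eta=(\eta_i)_i$. We first show that the probability of feasibility does not change if each constraint \eqref{eq:typeI} is replaced by
\begin{equation}\label{eq:typeII}
\sum_{i\neq j}\Lambda(y_j-y_i-\eta_i)\leq E_j.
\end{equation}
Both versions of the $j$-th constraint have the following properties.
\begin{itemize}
\item[$(a)$] The constraint defines a closed set, invariant under adding the same constant to all coordinates.
\item[$(b)$] It remains true when coordinates other than $y_j$ are decreased.
\item[$(c)$] It forces a finite (random) lower bound on each difference $y_j-y_i$.
\item[$(d)$] A deterministic $y$ satisfies it with probability $\exp\big(-\sum_{i\neq j}\Lambda(y_j-y_i-\eta_i)\big)$.
\end{itemize}
We replace the constraints one at a time. Fix $j$, and choose either version for each of the other constraints. Let $\mathcal Y$ be the set of vectors $y$ with $y_j=0$ that satisfy these $n-1$ constraints. It is independent of $(\xi_{i,j})_{i\neq j}$ and of $E_j$.

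The set $\mathcal Y$ is closed by $(a)$, stable under coordinatewise minimum by $(b)$, and bounded below by $(c)$. If it is nonempty, it therefore has a least element $y^*$, namely the minimizer of $\sum_iy_i$. By $(a)$ and $(b)$, the full system is feasible if and only if $\mathcal Y\neq\varnothing$ and $y^*$ satisfies the $j$-th constraint. By $(d)$, the conditional probability of this event given the other constraints is the same for both versions. After $n$ replacements, the claim follows.

The event $\cF$ differs from the feasibility of \eqref{eq:typeII} only through the terms $i=j$. These are the constants $\Lambda(-\eta_j)$. By lack of memory of the exponential law, including them multiplies the conditional probability of feasibility by $\prod_j(1-\bar F(-\eta_j))$. Hence
\[
0\leq q_n(\mu)-\dP(\cF)\leq n\,\dP(\xi_{1,2}+\eta_1>0)=n\,\dP\big(\cN(0,1)>\sqrt2\,s\big)\leq e^{\eps}/s.\qedhere
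\]
\end{proof}

\subsection{Profiles on a strip}
Let $P$ denote convolution with $\varphi_s$. Fix two real numbers $a,b$, independent of $n$, and define
\[
\cK g:=P\big(\one_{(-\infty,\ell+b]}\,P(\one_{[a,\infty)}\,g)\big).
\]
We call \emph{profile} a measurable function $g=g_n:\dR\to[0,L]$ such that
\begin{equation}\label{eq:profile}
g=1+O(h/s)\ \text{ on }(-\infty,h],\qquad P(\one_{[a,\infty)}g)=1+O(h/s)\ \text{ on }[\ell-h,\ell+h].
\end{equation}
We need profiles that are approximate eigenfunctions of $\cK$, with an error of prescribed sign. Set
\[
\lambda(r):=\exp\Big(-\frac{\pi^2s^2}{(\ell+r+2\sqrt2\,\beta s)^2}\Big).
\]

\begin{lem}[Approximate eigenfunctions]\label{lem:profile}
There are profiles $g_+,g_-$ and numbers $\lambda_\pm=\lambda(b-a)+o(L^{-2})$ such that, for all $y\geq-h$,
\begin{align}
\cK g_+(y)&\leq\lambda_+\,g_+(y)-\tfrac14L^{-3},\label{eq:super}\\
\cK g_-(y)&\geq\lambda_-\,g_-(y)+\tfrac14L^{-3}\qquad\text{whenever }g_-(y)>0.\label{eq:sub}
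\end{align}
\end{lem}

This deterministic statement is proved in Appendix \ref{app:profile}. The value of $t_n$ was chosen so that, for fixed $r$,
\begin{equation}\label{eq:growth}
e^{\eps}\lambda(r)=1+\frac{16\pi^2}{L^2}\big(r-(x+1-2\gamma)\big)+o(L^{-2}).
\end{equation}
To check this, put $\phi(r):=4\pi^2L/(L+\alpha\sqrt L+2r)^2$. Then $-\log\lambda(r)=\phi(r)+O(L^{-3})$, and \eqref{eq:window} reads $\eps=\phi(1-2\gamma)-(16\pi^2x+o(1))/L^2$. Finally $\phi(r)-\phi(r')=-(16\pi^2+o(1))(r-r')/L^2$ for fixed $r,r'$.

\subsection{Trial potentials and the Landau law}
Given a profile $g$, let
\[
\psi(y):=\int_y^\infty e^{-t}g(t)\,dt,\qquad y_j:=\min\{y:\psi(y)\leq E_j\},\qquad z_j:=y_j+\eta_j.
\]
The function $\psi$ is continuous and non-increasing from $+\infty$ to $0$. Thus $\psi(y_j)=E_j$, and the $y_j$ are i.i.d. with distribution function $e^{-\psi}$. Define the random function
\[
\hat g(y):=\sum_{i=1}^ne^{z_i-\ell}\varphi_s(y-z_i).
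\]
By \eqref{eq:density} and $\ell-s^2/2=\eps$,
\begin{equation}\label{eq:key}
\sum_{i=1}^n\bar F(y_j-z_i)=e^{\eps}\int_{y_j}^\infty e^{-t}\hat g(t)\,dt,\qquad\text{while}\qquad E_j=\int_{y_j}^\infty e^{-t}g(t)\,dt.
\end{equation}
All $n$ constraints can therefore be tested at once, by comparing $e^\eps\hat g$ with $g$. The next lemma shows that $\hat g$ equals $\cK g$ up to one term at each end of the strip.

\begin{lem}[Boundary terms]\label{lem:fluct}
Let $g$ be a profile. There are random variables $S_n$, converging in law to $\cL+1-\gamma$, such that for every fixed $\delta>0$ the following holds w.h.p.:
\begin{itemize}
\item[$(i)$] $y_j\geq-h$ and $z_j\leq\ell+h$ for all $j$;
\item[$(ii)$] for all $y\in\dR$,
\[
\big|\hat g(y)-\cK g(y)-(a-\gamma)\varphi_{\sqrt2s}(y)-(S_n-b)\varphi_s(y-\ell)\big|\leq\delta\varphi_{\sqrt2s}(y)+\delta\varphi_s(y-\ell)+L^{-4}.
\]
\end{itemize}
\end{lem}

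\begin{proof}
We begin with a smoothing estimate. Let $\nu$ be a signed measure on an interval $[c-h,c+h]$, with total variation $O(h)$, and let $v\in\{s,\sqrt2s\}$. Then, uniformly in $y$,
\begin{equation}\label{eq:smooth}
(\varphi_v*\nu)(y)=\big(\nu(\dR)+O(h^3/s)\big)\varphi_v(y-c)+\negl.
\end{equation}
Indeed, let $|t-c|\leq h$. If $|y-c|\leq sh$, then $\varphi_v(y-t)/\varphi_v(y-c)=1+O(h^2/s)$. Otherwise both densities are at most $e^{-h^2/5}$. Note that $h^3/s\to0$.

\paragraph*{Step 1: the lower end.}
By \eqref{eq:profile} and $g\leq L$, we have $\psi(y)=(1+o(1))e^{-y}$ uniformly for $y\leq h/2$, and $\psi(y)\leq Le^{-y}$ everywhere. In particular $\dP(\min_jy_j<-h)\leq n\exp(-e^h/2)\to0$.

Let $\chi:=g\cdot(e^{-\psi}-\one_{[a,\infty)})$. Then $|\chi(y)|=O(e^{-|y|})$ for $y\leq h/2$, and $|\chi(y)|\leq L^2e^{-y}$ for $y\geq h/2$. So the integral of $|\chi|$ outside $[-h/2,h/2]$ is negligible. Since the Gumbel law has mean $\gamma$, dominated convergence gives
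\[
\int_{-h/2}^{h/2}\chi(y)\,dy\longrightarrow\int_\dR\big(e^{-e^{-y}}-\one_{y\geq a}\big)\,dy=a-\gamma.
\]
Using \eqref{eq:smooth} for the first statement and $\varphi_s(\ell-2h)=\negl$ for the second, we get
\begin{equation}\label{eq:bottom}
P^2\chi=(a-\gamma+o(1))\,\varphi_{\sqrt2s}+\negl\ \text{ on }\dR,\qquad P\chi=\negl\ \text{ on }[\ell-h,\infty).
\end{equation}

Write $f:=P(\one_{[a,\infty)}g)$ and $\tilde f:=P(ge^{-\psi})=f+P\chi$. The density of $y_j$ is $e^{-y}g(y)e^{-\psi(y)}$. Convolving it with \eqref{eq:density} gives
\begin{equation}\label{eq:intensity}
n\,\dP(z_j\in dz)=e^{\ell-z}\tilde f(z)\,dz.
\end{equation}
Here $0\leq\tilde f\leq L$ everywhere, and $\tilde f=1+O(h/s)$ on $[\ell-h,\ell+h]$. In particular $\dP(\max_jz_j>\ell+h)\leq Le^{-h}\to0$, which completes the proof of $(i)$.

\paragraph*{Step 2: the upper end.}
Let $\nu$ be the measure with an atom of mass $e^{z_j-\ell}$ at each $z_j\in(\ell-h,\ell+h]$, and set $S_n:=\nu(\dR)-h$. For fixed $u\in\dR$, \eqref{eq:intensity} gives
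\[
\dE\big[e^{iuS_n}\big]=e^{-iuh}\Big(1+\frac{I_n}{n}\Big)^n,\qquad I_n:=\int_{-h}^h\big(e^{iue^t}-1\big)e^{-t}\tilde f(\ell+t)\,dt.
\]
We have $|e^{iue^t}-1|e^{-t}\leq|u|$. Hence $I_n=O(h)$, and replacing $\tilde f$ by $1$ changes $I_n$ by $O(h^2/s)=o(1)$. With $w=e^t$, we obtain
\[
I_n-iuh\longrightarrow\int_0^\infty\big(e^{iuw}-1-iuw\one_{w\leq1}\big)\frac{dw}{w^2}=-\frac\pi2|u|-iu\log|u|+i(1-\gamma)u.
\]
The last equality follows by scaling from the classical integrals $\int_0^\infty(1-\cos w)w^{-2}dw=\pi/2$ and $\int_0^\infty(\sin w-w\one_{w\leq1})w^{-2}dw=1-\gamma$. Thus $S_n$ converges in law to $\cL+1-\gamma$.

In particular $\nu(\dR)\leq2h$ w.h.p., and then \eqref{eq:smooth} gives
\begin{equation}\label{eq:top}
(\varphi_s*\nu)(y)=(S_n+h+o(1))\,\varphi_s(y-\ell)+\negl.
\end{equation}

\paragraph*{Step 3: the bulk.}
Let $w_j:=e^{z_j-\ell}\one_{z_j\leq\ell-h}$ and $\hat g_0(y):=\sum_jw_j\varphi_s(y-z_j)$. By \eqref{eq:intensity}, $\sum_j\dE[w_j^2]\leq Le^{-h}$. Fourier inversion and the independence of the $z_j$ give
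\[
\dE\Big[\sup_y\big|\hat g_0(y)-\dE\hat g_0(y)\big|\Big]
\leq\frac1{2\pi}\int_\dR e^{-s^2k^2/2}\,\dE\Big|\sum_j\big(w_je^{ikz_j}-\dE[w_je^{ikz_j}]\big)\Big|\,dk\leq\sqrt{Le^{-h}}.
\]
So w.h.p. this supremum is at most $e^{-h/4}$, which is negligible. Moreover,
\[
\dE\hat g_0=P\big(\one_{(-\infty,\ell-h]}\tilde f\big)=\cK g-P\big(\one_{(\ell-h,\ell+b]}f\big)+P^2\chi-P\big(\one_{(\ell-h,\infty)}P\chi\big).
\]
By \eqref{eq:profile}, the integral of $f$ over $(\ell-h,\ell+b]$ is $h+b+O(h^2/s)$. Therefore \eqref{eq:smooth} and \eqref{eq:bottom} yield
\[
\dE\hat g_0(y)=\cK g(y)-(h+b+o(1))\varphi_s(y-\ell)+(a-\gamma+o(1))\varphi_{\sqrt2s}(y)+\negl.
\]
On the event $(i)$ we have $\hat g=\hat g_0+\varphi_s*\nu$. Adding \eqref{eq:top} proves $(ii)$.
\end{proof}

\section{Achievability result}\label{sec:ach}
We use a strip that is slightly too narrow to be critical, and show that the trial potentials satisfy all the constraints.

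\begin{prop}\label{prop:ach}
Under \eqref{eq:window}, $\liminf_nq_n(\mu)\geq\dP(\cL\leq x)$.
\end{prop}

\begin{proof}
Fix $\delta>0$, and choose
\[
a:=\gamma-\delta,\qquad b:=x+1-\gamma-2\delta.
\]
Then $b-a=x+1-2\gamma-\delta$, so \eqref{eq:growth} gives $e^\eps\lambda_+\leq1-\delta L^{-2}$. Build the trial potentials from $g=g_+$. Consider the event on which $S_n\leq b-\delta$ and the conclusions of Lemma \ref{lem:fluct} hold. Its probability tends to $\dP(\cL\leq x-3\delta)$.

On this event, Lemma \ref{lem:fluct}$(ii)$ gives $\hat g\leq\cK g_++L^{-4}$. By \eqref{eq:super}, $\hat g\leq\lambda_+g_+$ on $[-h,\infty)$. Since all $y_j\geq-h$, \eqref{eq:key} implies
\[
\sum_{i=1}^n\bar F(y_j-z_i)\leq(1-\delta L^{-2})\,E_j\qquad\text{for all }j.
\]
It remains to pass from $\bar F$ to $\Lambda$. By Lemma \ref{lem:fluct}$(i)$, $y_j-z_i\geq-\ell-2h$, so that
\[
\bar F(y_j-z_i)\leq\exp\Big(-\frac{(s^2-\ell-2h)^2}{2s^2}\Big)=n^{-1/8+o(1)}.
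\]
Hence $\Lambda(y_j-z_i)\leq(1+n^{-1/9})\bar F(y_j-z_i)$, and $\sum_i\Lambda(y_j-y_i-\eta_i)\leq E_j$ for every $j$. So $\cF$ holds. Lemma \ref{lem:decouple} gives $\liminf_nq_n(\mu)\geq\dP(\cL\leq x-3\delta)$, and we let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ach}]
By monotonicity we may assume $n\rho^2=t_n+64\pi^2x/L^2$. The parameters of Proposition \ref{prop:compare} satisfy $\mu_\pm^2=n\rho^2+O(Ln^{-1/25})$, hence they satisfy \eqref{eq:window}. Thus $p_n(\rho)\geq q_n(\mu_-)-o(1)\geq\dP(\cL\leq x)-o(1)$.
\end{proof}

\section{Converse bound: a minimum principle}\label{sec:conv}
We now use a strip that is slightly too wide. The trial potentials then violate every constraint, and this rules out all other potentials as well.

\begin{prop}\label{prop:conv}
Under \eqref{eq:window}, $\limsup_nq_n(\mu)\leq\dP(\cL\leq x)$.
\end{prop}

\begin{proof}
Fix $\delta>0$, and choose
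\[
a:=\gamma+\delta,\qquad b:=x+1-\gamma+2\delta.
\]
By \eqref{eq:growth}, $e^\eps\lambda_->1$. Build the trial potentials from $g=g_-$. Consider the event on which $S_n\geq b+\delta$ and the conclusions of Lemma \ref{lem:fluct} hold. Its probability tends to $\dP(\cL>x+3\delta)$.

On this event, $\hat g\geq\cK g_--L^{-4}$. It follows that $\hat g\geq\lambda_-g_-$ on $[-h,\infty)$: use \eqref{eq:sub} where $g_->0$, and $\hat g\geq0$ elsewhere. Since $\Lambda\geq\bar F$, \eqref{eq:key} gives
\begin{equation}\label{eq:violate}
\sum_{i=1}^n\Lambda(y_j-y_i-\eta_i)>E_j\qquad\text{for all }j.
\end{equation}
Let $y'\in\dR^n$ be arbitrary, and choose $j$ minimizing $y'_j-y_j$. Then $y'_j-y'_i\leq y_j-y_i$ for all $i$. As $\Lambda$ is decreasing, \eqref{eq:violate} shows that $y'$ violates the $j$-th constraint. So $\cF$ fails. Lemma \ref{lem:decouple} gives $\limsup_nq_n(\mu)\leq\dP(\cL\leq x+3\delta)$, and we let $\delta\to0$.
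\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv} and Corollary \ref{cor:main}]
We may again assume $n\rho^2=t_n+64\pi^2x/L^2$. By Propositions \ref{prop:compare} and \ref{prop:conv}, any estimator succeeds with probability at most $p_n(\rho)\leq q_n(\mu_+)+o(1)\leq\dP(\cL\leq x)+o(1)$.

For the corollary, view $p_n$ and $q_n$ as functions of $x$. They are non-decreasing, take values in $[0,1]$, and converge pointwise to a continuous distribution function. The convergence is therefore uniform. The two equivalences follow because $0<\dP(\cL\leq x)<1$ for all $x$.
\end{proof}

\begin{rem}[Number of errors inside the window]
Let $n\rho^2=t_n+O(L^{-2})$, and let $d_0=o(L)$. By \eqref{eq:X}, \eqref{eq:dist} and the Gaussian tail bound, on $\cA$ the conditional expected number of permutations with $2\leq d_\sigma\leq d_0$ and positive gain is
\[
O\Big(\sum_{2\leq d\leq d_0}\frac{e^{O(d/L)}}{\sqrt{dL}}\Big)=O\big(\sqrt{d_0/L}\big)=o(1).
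\]
Together with Lemma \ref{lem:far}, this shows that w.h.p. the MAP estimator is either exact, or wrong on more than $d_0$ and at most $n^{3/5}$ vertices. In particular, the transpositions behind the converse in \eqref{eq:known} play no role at the threshold. We leave open the limit law of the number of errors.
\end{rem}

\appendix
\section{Additional proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:far}: distant permutations}\label{app:far}
\begin{proof}
We borrow from \cite{WXY22} the idea of controlling separately the planted part of the gain, which depends on $\sigma$ only through $\cD_\sigma$. For a set $D$ of $d$ vertices, let
\[
Y_D:=\sum_{e\cap D\neq\varnothing}A_eB_e,\qquad m_d:=\rho^2N_d=4Ld\Big(1-\frac d{2n}\Big)+o(d).
\]
Here and below, $o(d)/d\to0$ uniformly in all parameters.

\paragraph*{Two Chernoff bounds.}
Let $M$ be a matrix indexed by the edges that meet $D$, with $\|M\|_{\mathrm{op}}\leq1$, and let $Q:=\sum_{e,e'}M_{e,e'}A_eB_{e'}$. Then $\dE Q=\rho\Tr M$ and $\Var Q=\|M\|_F^2+\rho^2\Tr(M^2)$. We can diagonalize $Q$ as $\sum_{k\leq2N_d}\lambda_kZ_k^2$, with independent standard Gaussian variables $Z_k$ and $\lambda_k=O(1)$. Since $\rho^3N_d=o(d)$,
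\begin{align}
\log\dE\big[e^{\rho Q}\big]=-\frac12\sum_k\log(1-2\rho\lambda_k)
&=\rho\,\dE Q+\frac{\rho^2}2\Var Q+O(\rho^3N_d)\nonumber\\
&=\rho^2\Big(\Tr M+\frac12\|M\|_F^2\Big)+o(d).\label{eq:mgf}
\end{align}
Let $u\in[0,1/2]$. Markov's inequality with $Q=-uY_D$ gives
\begin{equation}\label{eq:ch1}
\dP\big(Y_D<(1-u)\rho N_d\big)\leq\exp\big(-m_du^2/2+o(d)\big).
\end{equation}
Next let $\cD_\sigma=D$, and take
\[
Q=(1-u)\Delta(\sigma)+(1-2u)Y_D=\sum_{e\cap D\neq\varnothing}\big((1-u)A_{\sigma(e)}-uA_e\big)B_e.
\]
At most $d/2$ of these edges are fixed by $\sigma$. Hence $\Tr M=-uN_d+O(d)$ and $\|M\|_F^2=((1-u)^2+u^2)N_d+O(d)$. If $\Delta(\sigma)\geq0$ and $Y_D\geq(1-u)\rho N_d$, then $\rho Q\geq(1-2u)(1-u)m_d$. So \eqref{eq:mgf} gives
\begin{equation}\label{eq:ch2}
\dP\big(\Delta(\sigma)\geq0,\ Y_D\geq(1-u)\rho N_d\big)\leq\exp\big(-m_d(\tfrac12-u+u^2)+o(d)\big).
\end{equation}

\paragraph*{First case: $n^{3/5}<d\leq n/100$.}
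Here $m_d\geq3.98Ld-o(d)$, and we take $u=0.46$. The bound \eqref{eq:ch1} is at most $e^{-0.42Ld}$, while the number of sets $D$ is at most $(en/d)^d\leq e^{(0.4L+1)d}$. The bound \eqref{eq:ch2} is at most $e^{-1.001Ld}$, because $3.98\times0.2516>1.0013$, while the number of permutations is at most $e^{Ld}$. Both union bounds sum to $o(1)$ over $d$.

\paragraph*{Second case: $d>n/100$.}
Write $k:=n-d$ and $Y_D=\langle A,B\rangle-\sum_{e\cap D=\varnothing}A_eB_e$. By Chebyshev's inequality, w.h.p. $|\langle A,B\rangle-\rho\binom n2|\leq n\sqrt L$. By \eqref{eq:HW} with $t=n$ and a union bound over the $2^n$ sets $D$, w.h.p.
\[
\Big|\sum_{e\cap D=\varnothing}(A_eB_e-\rho)\Big|=O(k\sqrt n+n)\qquad\text{for all }D.
\]
In this range $\rho N_d$ has order $n^{3/2}\sqrt L$. So w.h.p. all these sets satisfy $Y_D\geq(1-u_d)\rho N_d$, where
\[
u_d:=C\Big(\frac k{n\sqrt L}+\frac1{\sqrt n}\Big)
\]
and $C$ is a constant. Now $m_d/2=Ld(1+k/n)+o(d)$, and $m_du_d\leq Ldk/n+o(d)$. With $u=u_d$, the bound \eqref{eq:ch2} is therefore at most $n^{-d}e^{o(d)}$. The number of permutations with $d_\sigma=d$ is at most
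\[
n(n-1)\cdots(n-d+1)\leq n^de^{-d(d-1)/(2n)}\leq n^de^{-d/300}.
\]
The union bound again sums to $o(1)$.

\paragraph*{Planted matching.}
Replace $Y_D$ by $\sum_{i\in D}W_{i,i}$, $\rho N_d$ by $\mu d$, and $m_d$ by $\mu^2d$. Then $Y_D\sim\cN(\mu d,d)$, and
\[
(1-u)\Delta'(\sigma)+(1-2u)Y_D\sim\cN\big(-u\mu d,\ ((1-u)^2+u^2)d\big).
\]
So \eqref{eq:ch1} and \eqref{eq:ch2} follow from the Gaussian tail bound. Since now $m_d\geq3.98Ld$ for every $d$, the first case covers all $d>n^{3/5}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:profile}: approximate eigenfunctions}\label{app:profile}
We use one fact about the random walk with $\cN(0,1)$ steps. Start the walk at $t\geq0$, and let $m(t)$ be the expected absolute value of its first negative position. Then, for some $c>0$,
\begin{equation}\label{eq:overshoot}
m(t)=\beta+O(e^{-ct}),\qquad t\geq0.
\end{equation}
Indeed, let $\mathsf H$ be the first ladder height of the walk. By Wald's identity, $t+m(t)$ is $\dE\mathsf H$ times the renewal function of $\mathsf H$ at $t$. The variable $\mathsf H$ has a density and exponential moments. By Stone's theorem \cite{Sto65}, its renewal function is $t/\dE\mathsf H+\dE[\mathsf H^2]/(2(\dE\mathsf H)^2)+O(e^{-ct})$. Finally $\dE[\mathsf H^2]/(2\dE\mathsf H)=-\zeta(1/2)/\sqrt{2\pi}$; see \cite{Sie79,CP97}.

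\begin{proof}[Proof of Lemma \ref{lem:profile}]
Change variables by $y=a+\sqrt2\,s\,t$, and let $T:=(\ell+b-a)/(\sqrt2s)$, which has order $\sqrt L$. Then $P$ becomes convolution with $\cN(0,1/2)$, which we denote by $Q$. The operator $\cK$ becomes $G\mapsto Q(\one_{t\leq T}\,Q(\one_{t\geq0}\,G))$. Quantities that are exponentially small in $T$ are negligible. We treat the two signs $\pm$ together.

\paragraph*{Step 1: two functions on the half-line.}
Let $Z\sim\cN(0,1)$ and $V(t):=(t+m(t))\one_{t\geq0}$. Conditioning on the first step of the walk shows that $Q^2V=V$ on $[0,\infty)$. On that half-line, $V\geq\dE[\max(Z,0)]>0.39$.

Let $K:=\dE[e^{c|Z|}]$ and $w(t):=(K-e^{-ct})\one_{t\geq0}$. For $t\geq0$,
\[
w(t)-Q^2w(t)=(e^{c^2/2}-1)e^{-ct}+\dE\big[(K-e^{-c(t+Z)})\one_{t+Z<0}\big].
\]
The Gaussian hazard rate is increasing. So, given $t+Z<0$, the variable $-(t+Z)$ is stochastically smaller than $|Z|$. The last expectation thus lies between $0$ and $K\dP(Z>t)$. Hence there are constants $c_1,c_2>0$ such that
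\begin{equation}\label{eq:corrector}
c_1e^{-ct}\leq w(t)-Q^2w(t)\leq c_2e^{-ct},\qquad t\geq0.
\end{equation}

\paragraph*{Step 2: a sine with a boundary layer.}
For a constant $M$ to be chosen, set
\[
\omega:=\pm\frac M{T^2},\qquad\beta':=\beta+K\omega,\qquad\theta:=\frac\pi{T+2\beta'},\qquad\kappa:=e^{-\theta^2/4},
\]
\[
S(t):=\frac{\sin(\theta(t+\beta'))}\theta,\qquad R(t):=S(t)-(t+\beta'),\qquad U:=V+\omega w+R\one_{t\geq0}.
\]
We have $QS=\kappa S$, $S(T-t)=S(t)$ and $|R(t)|\leq\theta^2|t+\beta'|^3$. Also $\theta^2=\pi^2/(T+2\beta)^2+O(T^{-5})$, so that
\begin{equation}\label{eq:kappa}
\kappa^2=\lambda(b-a)+O(L^{-5/2}).
\end{equation}
For $t\geq0$, \eqref{eq:overshoot} gives $U(t)-S(t)=m(t)-\beta-\omega e^{-ct}=O(e^{-ct})$. Using $Q^2R-R=(\kappa^2-1)S$, we find on $[0,\infty)$
\[
Q^2U-\kappa^2U=-\omega\,(w-Q^2w)+(1-\kappa^2)(U-S)-Q^2(R\one_{t<0}).
\]
The last two terms are $O(T^{-2}e^{-ct})$, with a constant that does not depend on $M$ once $|\omega|\leq1$. By \eqref{eq:corrector}, we can fix $M$ so large that the first term determines the sign. Define $U_1:=\kappa^{-1}QU$ and $U_2:=\kappa^{-2}Q^2U$ on $\dR$. Then
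\begin{equation}\label{eq:signU}
0\leq\pm(U-U_2)\leq O(T^{-2})\qquad\text{on }[0,\infty).
\end{equation}

We also record some cruder bounds. First, $|U(t)|=O(\min(T,1+|t|))$. Second, $U\geq1/3$ on $[0,3T/4]$: for $t\leq\sqrt T$ we have $U=V+o(1)$, and on the rest of this interval $U=S+O(1)\to\infty$. Convolving with a Gaussian density, we deduce for $k=1,2$:
\begin{itemize}
\item[$(a)$] $U_k=O(T)$ on $\dR$, and $U_k$ has derivative $O(1)$ on $[-1,1]$;
\item[$(b)$] $U_k=S+\negl$ on $[T/4,\infty)$;
\item[$(c)$] $U_k\geq1/7$ on $[0,T/2]$, and $U_k\geq-\negl$ on $(-\infty,0]$.
\end{itemize}

\paragraph*{Step 3: gluing the two ends.}
Define
\[
G(t):=\begin{cases}U_2(t)&\text{if }t\leq T/2,\\U_1(T-t)&\text{if }t>T/2,\end{cases}\qquad\quad\Gamma:=Q(\one_{t\geq0}G).
\]
By $(b)$ and the symmetry of $S$, we have $G(t)=U_2(t)+\negl$ for all $t\leq3T/4$, and $G(t)=U_1(T-t)+\negl$ for all $t\geq T/4$. By $(a)$, Gaussian steps longer than $T/4$ contribute negligibly. Hence, for $t\leq T/2$,
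\[
\Gamma(T-t)=QU_1(t)+\negl=\kappa G(t)+\negl,
\]
and for $t>T/2$,
\[
\Gamma(T-t)=Q(\one_{[0,\infty)}U_2)(T-t)+\negl=\kappa G(t)-Q\big(\one_{[0,\infty)}(U-U_2)\big)(T-t)+\negl.
\]
With \eqref{eq:signU}, this gives for all $t\in\dR$
\begin{equation}\label{eq:mirror}
\pm\big(\Gamma(T-t)-\kappa G(t)\big)\leq\negl,\qquad\Gamma(T-t)=\kappa G(t)+O(T^{-2}).
\end{equation}
By symmetry of the Gaussian density, $Q$ maps the function $t\mapsto\one_{t\leq T}G(T-t)$ to the function $t\mapsto\Gamma(T-t)$. Applying the inequality in \eqref{eq:mirror} twice, we obtain
\begin{equation}\label{eq:eigen}
\pm\big(Q(\one_{t\leq T}\Gamma)-\kappa^2G\big)\leq\negl\qquad\text{on }\dR.
\end{equation}
Moreover, by $(a)$, \eqref{eq:signU} and \eqref{eq:mirror}, for $|t|\leq1$,
\begin{equation}\label{eq:ends}
G(t)=V(0)+O(|t|+T^{-2}),\qquad\Gamma(T-t)=V(0)+O(|t|+T^{-2}).
\end{equation}

\paragraph*{Step 4: absorbing the additive errors.}
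Return to the variable $y$. Let $g_0(y):=G\big((y-a)/(\sqrt2s)\big)/V(0)$ and $\tau:=L^{-3}$. Define
\[
g_\pm:=\max(g_0\pm\tau,0)\ \text{ on }[-h,\infty),\qquad g_\pm:=1\ \text{ on }(-\infty,-h).
\]
By $(c)$, $g_0\geq-\negl$ everywhere, so $|g_\pm-g_0|\leq\tau$ on $[-h,\infty)$. Together with $(a)$ and \eqref{eq:ends}, this shows that $g_\pm$ is a profile. The operator $\cK$ only uses values on $[a,\infty)$, so \eqref{eq:eigen} gives
\begin{equation}\label{eq:last}
\pm\big(\cK g_\pm-\kappa^2g_0\big)\leq\tau\,P\one_{(-\infty,\ell+b]}+\negl.
\end{equation}

On $[-h,\ell+b]$, the function $g_\pm$ is bounded below by a positive constant, by $(c)$ and \eqref{eq:ends}. On this interval \eqref{eq:super} and \eqref{eq:sub} therefore hold with $\lambda_\pm:=\kappa^2\pm C\tau$, for a large enough constant $C$.

For $y>\ell+b$ we have $P\one_{(-\infty,\ell+b]}(y)\leq1/2$. Also $g_0(y)=g_+(y)-\tau$ for the sign $+$, and $g_0(y)=g_-(y)+\tau$ for the sign $-$ provided that $g_-(y)>0$. In both cases \eqref{eq:last} gives
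\[
\pm\big(\cK g_\pm(y)-\kappa^2g_\pm(y)\big)\leq-\kappa^2\tau+\frac\tau2+\negl\leq-\frac\tau4.
\]
This proves \eqref{eq:super} and \eqref{eq:sub} in the remaining range. Finally, $\lambda_\pm=\lambda(b-a)+o(L^{-2})$ by \eqref{eq:kappa}.
\end{proof}

\end{document}
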